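# Short Recurrences for Toeplitz Infinite GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinite GMRES solves $A(s)x(s)=z$ for many values of $s$ from one Krylov basis. For general Taylor coefficients, $p$ steps of its Toeplitz implementation cost $\mathcal O(np^2+p^3)$ operations but suffer from cancellation, and the known remedy costs order $np^3$. We give a coupled two-term recurrence with $r$ auxiliary vectors that builds a basis of the same space in $\mathcal O(np^2r)$ operations, or $\mathcal O(npr+p^2r)$ for a matrix polynomial of fixed degree. When $r$ is chosen by a deterministic adaptive rule, the basis has condition number at most $3$ for every input. Suppose that $A$ is analytic on a closed disk of radius $\rho>1$ about the origin, is nonsingular on its boundary, and has $k$ eigenvalues inside. Then the rule gives $r\le 2k+\mathcal O(\log p)$, and a Gaussian sketch gives the same conditioning, with high probability, for an $r$ independent of $p$. The constants depend on $\rho$ and logarithmically on norms of $A(0)^{-1}A$ and its inverse. Linear growth of $r$ with $k$ cannot be avoided. Under stated conditions on the working precision, these upper bounds persist in floating-point arithmetic, and the computed decomposition is exact for nearby Taylor coefficients.

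## 1. Introduction

We study the family of linear systems

$$A(s)x(s)=z,\qquad A(s)=\sum_{j\ge0}A_js^j\in\mathbb C^{n\times n},$$

with sparse coefficients and a fixed right-hand side. Infinite GMRES (infGMRES) [16, 8] builds one Krylov basis for a companion linearization and then solves a small least-squares problem for each $s$. The basis vectors gain a block of length $n$ at every step, which makes them expensive. With two-level orthogonalization (TOAR), $p$ steps take about $\frac23np^3$ operations [17, 13].

Gao and Jiang [13] observed that the Krylov matrix is block Toeplitz and derived three algorithms from this. Toeplitz infGMRES costs $\mathcal O(np^2+p^3)$ but can lose most of its accuracy. Dynamic TiGMRES counters the loss by rebuilding full Arnoldi vectors, at a cost of at least about $\frac1{12}np^3$. IR-TiGMRES keeps the lower cost but requires a split form with special scalar functions. The stability of the last two is supported by experiments.

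Behind these algorithms is a representation of the Arnoldi basis by its first block row and a nilpotent matrix. We ask whether this representation also yields a *short recurrence*. We show that it does, once orthonormality is relaxed to a condition number of at most $3$. The recurrence stores $r$ auxiliary vectors and takes its coefficients from $r$-dimensional compressions of the recovery vectors of [13]. The compression can be crude, because it changes the basis and leaves the Krylov space intact. Our results are as follows.

1. With adaptive compression, the linearized residual is at most $3$ times that of infGMRES, for every problem, step and parameter value (Theorem 3.2).
2. Let $A$ be analytic on $|s|\le\rho$ with $\rho>1$, nonsingular on $|s|=\rho$, and let it have $k$ eigenvalues inside. Then the adaptive rule uses $r\le2k+\mathcal O(\log p)$ vectors (Theorem 4.3). With high probability, a Gaussian sketch gives the same residual bound with $r$ independent of $p$ (Theorem 4.4).
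3. For some problems, every recurrence that gives a well-conditioned basis needs $r\ge k/2-1$ (Theorem 4.5).
4. If the working precision is sufficient, the computed decomposition is exact for a nearby matrix function and the bounds in items 1 and 2 hold for it (Theorem 5.1).

For a fixed problem as in item 2, the sketched method thus has the arithmetic complexity of the unstable Toeplitz recurrence, with no split form. For polynomials of fixed degree, its work on vectors of length $n$ is linear in $p$, where that of IR-TiGMRES is quadratic. The gain requires $r\ll p$, and for general coefficients it costs extra storage.

Our recurrence is of Szegő type, like Gragg's isometric Arnoldi process [14] and its extensions to low-rank perturbations [2, 4, 3]. Those methods need an exact low-rank structure, and some are unstable [11]. The operator here differs from an isometry by a term of rank up to $n$. Orthogonalization in a sketched inner product is due to Balabanov and Grigori [1], but it does not shorten the recurrence. Sketched GMRES with truncated orthogonalization [20] has a short recurrence without control of the conditioning, and obtaining both for general matrices is described as a challenge in [12]. Mele and Jarlebring [19] use singular value decay to compress an infinite Arnoldi basis, at the price of a truncation error. A rounding error analysis of TOAR for quadratic problems is given in [18].

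Section 2 recalls the Toeplitz structure. Section 3 derives the recurrence, and Section 4 bounds its length. Section 5 treats rounding errors, and Section 6 concludes. Arithmetic is exact except in Section 5.

## 2. Review of Toeplitz infGMRES

Let $z\neq0$, let $A$ be analytic near the origin, and let $A_0$ be nonsingular. All norms are 2-norms. Put

$$B(\zeta)=A_0^{-1}A(\zeta)=\sum_{j\ge0}B_j\zeta^j,$$

and fix a number $\beta\ge\sum_{j=0}^{p-1}\|B_j\|$. Since $B_0=I$, we have $\beta\ge1$.

A *long vector* is a finitely supported sequence $v=(v^{(1)},v^{(2)},\dots)$ of blocks in $\mathbb C^n$. We write $[u;v]$ for $v$ with the block $u$ placed in front, and set

$$Fv=-\sum_{j\ge1}B_jv^{(j)}.$$

The preconditioned companion operator of [8] is $\mathcal M[f;v]=[0;\,A_0^{-1}f+Fv;\,v]$. InfGMRES applies GMRES to $(I-s\mathcal M)\widehat v=[z;0]$ and returns $A_0^{-1}f+Fv$ for the iterate $\widehat v=[f;v]$. We call the residual of this shifted system the *linearized residual*. Its minimal norm at step $m$ is denoted by $\mathcal R_m(s)$.

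Write $x(s)=\sum_{j\ge1}a_js^{j-1}$, and let $V_m$ have the columns $(a_j,\dots,a_1,0,\dots)$ for $j\le m$. Each column arises from the previous one by the map $v\mapsto[Fv;v]$. The Krylov space of dimension $m+1$ is the range of $\operatorname{diag}(z,V_m)$ [13].

Let $u_1=a_1/\|a_1\|$, and let $J_m$ be the $m\times m$ matrix with ones on the first superdiagonal and zeros elsewhere. We call $(W_m,U_m,T_m)$ a *Toeplitz decomposition* if $T_m$ is upper triangular and nonsingular, $W_m=[w_1,\dots,w_m]$, and

$$W_mT_m=\begin{bmatrix}U_m\\W_mJ_m\end{bmatrix},\qquad U_m=[u_1,\dots,u_m]=[u_1,Fw_1,\dots,Fw_{m-1}].\tag{2.1}$$

The $u_j$ are the *recovery vectors*. Define

$$G_m=U_mT_m^{-1},\qquad K_m=J_mT_m^{-1},\qquad \operatorname{ob}(G,K)=[G;\,GK;\,GK^2;\,\dots].$$

The matrix $K_m$ is strictly upper triangular, and the first equation in (2.1) is equivalent to

$$W_m=\operatorname{ob}(G_m,K_m).\tag{2.2}$$

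For the orthonormal basis $W_m=Q_m$, this is the representation found in [13], where $G_m^*G_m+K_m^*K_m=I$ is also proved. Orthonormality is not needed to recover the solution.

**Lemma 2.1 (Solution recovery).** *Suppose that (2.1) holds and that the singular values of $W_m$ lie in $[\frac12,\frac32]$. Put $\Sigma=\operatorname{diag}(\|a_1\|/\|z\|,1,\dots,1)$ and*

$$\underline H_m=\begin{bmatrix}0\\T_m\Sigma\end{bmatrix},\qquad y_s=\operatorname*{argmin}_y\left\|\left(\begin{bmatrix}I_m\\0\end{bmatrix}-s\underline H_m\right)y-\|z\|e_1\right\|.\tag{2.3}$$

*Then $\widetilde x(s)=U_m\Sigma y_s$ comes from a Krylov vector whose linearized residual has norm at most $3\mathcal R_m(s)$.*

*Proof.* By (2.1) and induction, $W_j$ and $V_j$ have the same range for $j\le m$. With $\mathcal W_{j+1}=\operatorname{diag}(z/\|z\|,W_j)$, (2.1) gives $\mathcal M\mathcal W_m=\mathcal W_{m+1}\underline H_m$. The vector $\mathcal W_my$ therefore yields the approximation $U_m\Sigma y$, and its residual is, up to sign, $\mathcal W_{m+1}$ times the vector in (2.3). The singular values of $\mathcal W_{m+1}$ lie in $[\frac12,\frac32]$, which gives the factor $3$. ∎

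## 3. Short-recurrence Toeplitz infinite GMRES

### 3.1. A coupled two-term recurrence

In the Arnoldi process, the new vector $[u_j;q_{j-1}]$ is orthogonalized against $Q_{j-1}$. The last row of $K_{j-1}$ is zero, so (2.2) shows that the coefficients are $G_{j-1}^*u_j$. The vector to be subtracted is then $(Q_{j-1}G_{j-1}^*)u_j$. Accumulating $Q_{j-1}G_{j-1}^*$ gives a recurrence with $n$ auxiliary long vectors.

To shorten it, we replace $u_j$ by a vector $c_j\in\mathbb C^r$ wherever it determines a coefficient. The true $u_j$ is kept in the new first block. Let $\chi_1=0$ and $\chi_j=1$ for $j\ge2$. Starting from $\Theta_0=I_r$, $w_0=0$ and $Z_0=0$, compute

$$\begin{aligned}
t_j&=\Theta_{j-1}^*c_j, & h_j&=(\chi_j+\|t_j\|^2)^{1/2},\\
\gamma_j&=\Theta_{j-1}t_j/h_j, & \Theta_j&=\Theta_{j-1}-\gamma_jt_j^*/(h_j+\chi_j),\\
w_j&=\big([u_j;w_{j-1}]-Z_{j-1}c_j\big)/h_j,\qquad & Z_j&=Z_{j-1}+w_j\gamma_j^*,
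\end{aligned}\tag{3.1}$$

with $u_{j+1}=Fw_j$. The columns of $Z_j$ are the $r$ auxiliary long vectors. The first two lines are Potter's square-root update [6]. Set $C_m=[c_1,\dots,c_m]$, and define the upper triangular matrix $T_m$ by

$$T_m(j,j)=h_j,\qquad T_m(i,j)=\gamma_i^*c_j\quad(i<j).\tag{3.2}$$

**Theorem 3.1 (Structure for an arbitrary compression).** *Let $c_1\ne0$ and let $c_2,\dots,c_m$ be arbitrary. Then (3.1) does not break down, and $(W_m,U_m,T_m)$ is a Toeplitz decomposition. With $\Gamma_m=C_mT_m^{-1}$,*

$$\Gamma_m^*\Gamma_m+K_m^*K_m=I,\tag{3.3}$$

*and $\operatorname{ob}(\Gamma_m,K_m)$ has orthonormal columns.*

*Proof.* We have $h_1=\|c_1\|>0$ and $h_j\ge1$ for $j\ge2$. Since $Z_{j-1}=\sum_{i<j}w_i\gamma_i^*$, the formula for $w_j$ is column $j$ of (2.1).

For (3.3) we interpret the first two lines of (3.1) as a QR factorization, as Björck and Paige [7] do for modified Gram–Schmidt. The matrix

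$$H_j=\begin{bmatrix}\chi_j/h_j&-t_j^*/h_j\\ t_j/h_j&I_r-t_jt_j^*/(h_j(h_j+\chi_j))\end{bmatrix}$$

is unitary, because $\|t_j\|^2=(h_j-\chi_j)(h_j+\chi_j)$. It satisfies

$$H_j^*[\chi_j;t_j]=h_je_1,\qquad[0,\Theta_{j-1}]H_j=[\gamma_j,\Theta_j].\tag{3.4}$$

Let $H_j$ act on $\mathbb C^{m+r}$ in coordinate $j$ and the last $r$ coordinates, and put $P_j=H_1\cdots H_j$. By (3.4), the last $r$ rows of $P_j$ are $[\gamma_1,\dots,\gamma_j,0,\dots,0,\Theta_j]$. For $j<i\le m$, row $i$ of $P_j$ is $e_i^*$.

Column $j$ of $[J_m^*J_m;C_m]$ is $[\chi_je_j;c_j]$, and

$$P_{j-1}^*[\chi_je_j;c_j]=[\gamma_1^*c_j;\dots;\gamma_{j-1}^*c_j;\ \chi_j;\ 0;\dots;0;\ t_j].$$

The factor $H_j^*$ maps this vector to $[T_me_j;0]$, and later factors leave it unchanged. Hence

$$P_m^*\begin{bmatrix}J_m^*J_m\\C_m\end{bmatrix}=\begin{bmatrix}T_m\\0\end{bmatrix}.\tag{3.5}$$

It follows that $T_m^*T_m=J_m^*J_m+C_m^*C_m$, which is (3.3). Finally, $K_m^m=0$, so the sum $\sum_i(K_m^i)^*(I-K_m^*K_m)K_m^i$ telescopes to $I$. ∎

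The choice $c_j=u_j$ gives $\Gamma_m=G_m$ and reproduces the Arnoldi basis. We may therefore always assume $r\le n$.

### 3.2. Choosing the compressed vectors

We use two rules.

**Rule A (adaptive).** Put $\delta=1/(4p)$ and keep a matrix $Y$ with orthonormal columns, initially empty. If $\|(I-YY^*)u_j\|>\delta$, *accept* $u_j$ by appending its normalized orthogonal component to $Y$. Then set $c_j=Y^*u_j$.

When $Y$ grows, we replace $\Theta$ by $\operatorname{diag}(\Theta,1)$ and append a zero column to $Z$. This is the same as running (3.1) with the final $r$ and with all $c_j$ padded by zeros.

**Rule S (sketched).** Draw $\Omega\in\mathbb R^{r\times n}$ with independent $N(0,1/r)$ entries, and set $c_j=\Omega u_j$.

Rule S is analyzed in Section 4.3. The conditioning under Rule A needs no further assumption.

**Theorem 3.2 (Conditioning under Rule A).** *For every $A$ and $z$ as in Section 2, the singular values of $W_p$ lie in $[\frac34,\frac54]$. Thus Lemma 2.1 applies for all $m\le p$ and all $s$.*

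*Proof.* Drop the index $p$. By construction $U=YC+E$, where $Ee_1=0$ and each column of $E$ has norm at most $\delta$. Since $I=e_1e_1^*+J^*J$,

$$G-Y\Gamma=ET^{-1}=EJ^*K.$$

By (3.3), $\|K\|\le1$. Hence

$$W-\operatorname{ob}(Y\Gamma,K)=\operatorname{ob}(EJ^*K,K)$$

has at most $p$ nonzero block rows, each of norm at most $\sqrt p\,\delta$. Its norm is at most $p\delta=\frac14$. By Theorem 3.1, $\operatorname{ob}(Y\Gamma,K)$ has orthonormal columns. ∎

The tolerance $\delta$ does not depend on the accuracy required of $\widetilde x(s)$.

### 3.3. Algorithm and complexity

**Algorithm 1 (Short-recurrence Toeplitz infGMRES).**

1. Factor $A_0$, solve $A_0a_1=z$, and set $u_1=a_1/\|a_1\|$.
2. For $j=1,\dots,p$:
   - if $j\ge2$, solve $A_0u_j=-\sum_{i<j}A_iw_{j-1}^{(i)}$;
   - obtain $c_j$ from Rule A or Rule S;
   - apply (3.1), overwriting $w$, $Z$ and $\Theta$.
3. Assemble $T_p$ from (3.2).
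4. For each $s$, solve (2.3) and return $U_p\Sigma y_s$.

Let $d=\min(p,\deg A)$, with $\deg A=\infty$ if $A$ is not a polynomial. Block $i$ of $w_j$ and $Z_j$ depends only on $u_j$, the small quantities in (3.1), and blocks $i-1$ and $i$ from the preceding step. So only the first $d$ blocks need to be computed.

As in [13], we assume that a product with $A_i$ costs $\mathcal O(n)$, and we omit the factorization of $A_0$ and the $p$ solves. Steps 1–3 then take $\mathcal O(npdr+p^2r)$ operations and $\mathcal O(np+ndr+p^2)$ storage.

*Table 1. Cost of constructing the basis. The entries for the earlier methods are from [13].*

| Coefficients | Method | Arithmetic | Storage |
|---|---|---|---|
| general | TOAR infGMRES | $\frac23np^3+\mathcal O(np^2+p^4)$ | $\mathcal O(np+p^3)$ |
| general | Dynamic TiGMRES | at least about $\frac1{12}np^3$ | $\mathcal O(np+p^3)$ |
| general | Toeplitz infGMRES (unstable) | $\mathcal O(np^2+p^3)$ | $\mathcal O(np+p^2)$ |
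| general | Algorithm 1 | $\mathcal O(np^2r)$ | $\mathcal O(npr+p^2)$ |
| fixed degree | IR-TiGMRES | $\mathcal O(np^2+p^3)$ | $\mathcal O(np+p^2)$ |
| fixed degree | Algorithm 1 | $\mathcal O(npr+p^2r)$ | $\mathcal O(np+nr+p^2)$ |

**Remark 3.3 (The exact infGMRES iterate).** By (2.1), the Gram matrices $M_m=W_m^*W_m$ satisfy

$$T_m^*M_mT_m=U_m^*U_m+\operatorname{diag}(0,M_{m-1}).$$

The last column of $M_m$ can therefore be found in $\mathcal O(nm+m^2)$ operations. Weighting (2.3) with a Cholesky factor of $\operatorname{diag}(1,M_p)$ gives the infGMRES iterate itself, for an additional $\mathcal O(np^2+p^3)$ operations. The matrix $M_p$ also shows whether a given sketch was large enough.

## 4. The length of the recurrence

**Hypothesis 4.1.** For some $\rho>1$, the function $A$ is analytic in a neighborhood of $|\zeta|\le\rho$ and nonsingular on $|\zeta|=\rho$.

Let $k$ be the number of zeros of $\det A$ in $|\zeta|<\rho$, counted with multiplicity. Under this hypothesis we take

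$$\beta=\sum_{j\ge0}\|B_j\|,\qquad\mu=\frac{\rho}{\rho-1}\max\Big\{1,\max_{|\zeta|=\rho}\|B(\zeta)^{-1}\|\Big\}.$$

None of $k$, $\beta$ and $\mu$ depends on $p$.

### 4.1. Confinement of the blocks

We first show that all blocks of all Krylov vectors lie close to one small subspace of $\mathbb C^n$. For use in Section 5, we allow vectors that are only approximately in the Krylov space.

For a long vector $v$, put $(\mathcal Bv)^{(i)}=\sum_{j\ge0}B_jv^{(i+j)}$, and split

$$(\mathcal Bv)^{(i)}=\xi_iu_1+f^{(i)},\qquad f^{(i)}\perp u_1.$$

The *defect* of $v$ is $\operatorname{def}(v)=\|f\|$. The identity $B(\zeta)x(\zeta)=a_1$ shows that $\operatorname{def}(v)=0$ on the range of every $V_m$.

Let $B(\zeta)^{-1}=\sum_{j\in\mathbb Z}D_j\zeta^j$ be the Laurent expansion on $|\zeta|=\rho$. Cauchy's estimate gives

$$\sum_{j\ge\ell}\|D_j\|\le\mu\rho^{-\ell}\qquad(\ell\ge0).\tag{4.1}$$

By Keldysh's theorem (see [5]), the principal parts of $B^{-1}$ at the eigenvalues in the disk have their ranges in the span of $k$ eigenvectors and generalized eigenvectors. Call this span $\mathcal V_0$. It contains the range of every $D_j$ with $j<0$. Put

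$$g_j=D_ju_1,\qquad\mathcal V_\ell=\mathcal V_0+\operatorname{span}\{g_0,\dots,g_{\ell-1}\},$$

so that $\dim\mathcal V_\ell\le k+\ell$. From now on, a matrix with $n$ columns acts on long vectors block by block.

**Lemma 4.2 (Confinement).** *Under Hypothesis 4.1, for each $\ell\ge0$ every long vector splits as $v=v'+v''+v'''$. Here all blocks of $v'$ lie in $\mathcal V_\ell$, $\|v'''\|\le\mu\operatorname{def}(v)$, and*

$$\|Xv''\|\le\beta\|v\|\sum_{j\ge\ell}\|Xg_j\|$$

*for every matrix $X$ with $n$ columns. In particular, $\|v''\|\le\beta\mu\rho^{-\ell}\|v\|$.*

*Proof.* Comparing coefficients in $B^{-1}B=I$ gives, for $q\ge0$,

$$\sum_{j=0}^qD_jB_{q-j}=\delta_{q0}I-\sum_{j<0}D_jB_{q-j}.$$

The last sum has its range in $\mathcal V_0$. Apply this identity to $v^{(i+q)}$ and sum over $q$. We obtain

$$v^{(i)}-\sum_{j\ge0}D_j(\mathcal Bv)^{(i+j)}\in\mathcal V_0.$$

Define

$$v''^{(i)}=\sum_{j\ge\ell}\xi_{i+j}g_j,\qquad v'''^{(i)}=\sum_{j\ge0}D_jf^{(i+j)}.$$

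The blocks of $v'=v-v''-v'''$ then lie in $\mathcal V_\ell$. The bounds follow from the triangle inequality over $j$, from (4.1), and from $\|\xi\|\le\|\mathcal Bv\|\le\beta\|v\|$. ∎

### 4.2. Adaptive compression

**Theorem 4.3 (Length under Rule A).** *Under Hypothesis 4.1, Rule A uses*

$$r\le2k+2\big\lceil3\log_\rho(7\mu\beta p)\big\rceil$$

*auxiliary vectors.*

*Proof.* Put $\ell=\lceil3\log_\rho(7\mu\beta p)\rceil$ and $\nu=k+\ell$, and drop the index $p$. From $\|W\|\le\frac32$, (2.1) and (3.5),

$$\|U\|\le1+\tfrac32(\beta-1)\le\tfrac32\beta,\qquad\|T\|\le1+\|C\|\le1+\|U\|+\tfrac14\le\tfrac{11}4\beta.$$

For a unit vector $y$, the vector $Uy$ is the first block of $v=WTy$. This $v$ has zero defect and norm at most $\frac92\beta$. By Lemma 4.2, the distance from $Uy$ to $\mathcal V_\ell$ is at most $\frac92\mu\beta^2\rho^{-\ell}$. Our choice of $\ell$ gives

$$\sigma_{\nu+1}(U)\le\tfrac92\mu\beta^2\rho^{-\ell}\le\delta^2/(4\beta).\tag{4.2}$$

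We finish with a volume argument of the kind used for greedy algorithms [10]. Suppose that $r\ge2\nu$, and let $U'$ consist of the first $2\nu$ accepted vectors. Its triangular QR factor has diagonal entries larger than $\delta$, so the product of its singular values exceeds $\delta^{2\nu}$. On the other hand, $\sigma_i(U')\le\sigma_i(U)$ for all $i$. The product is therefore at most

$$(2\beta)^\nu\big(\delta^2/(2\beta)\big)^\nu=\delta^{2\nu},\tag{4.3}$$

a contradiction. ∎

### 4.3. Sketched compression

Under Rule S we have $\Gamma_m=\Omega G_m$. By Theorem 3.1, $\Omega W_m$ then has orthonormal columns. It remains to show that one small $\Omega$ embeds the Krylov spaces of all dimensions.

**Theorem 4.4 (Length under Rule S).** *Assume Hypothesis 4.1. Let $0<\eta<1$ and*

$$r\ge144\Big(k+\big\lceil\log_\rho(24\mu\beta/\eta)\big\rceil+\ln(6/\eta)\Big).$$

*With probability at least $1-\eta$, we have $\|\Omega\|\le2+\sqrt n$, and every long vector satisfies*

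$$\big|\,\|\Omega v\|-\|v\|\,\big|\le0.3\,\|v\|+(4+\sqrt n)\,\mu\operatorname{def}(v).\tag{4.4}$$

*On this event, (3.1) does not break down, and for all $m$ the singular values of $W_m$ lie in $[1/1.3,\,1/0.7]\subset[\frac12,\frac32]$.*

*Proof.* Put $\ell=\lceil\log_\rho(24\mu\beta/\eta)\rceil$, so that $\beta\mu\rho^{-\ell}\le\eta/24$.

We use the following bounds [9, Theorem II.13]. For an $r\times N$ standard Gaussian matrix, each of the events

$$\sigma_{\max}>\sqrt r+\sqrt N+\tau,\qquad\sigma_{\min}<\sqrt r-\sqrt N-\tau\quad(N\le r)$$

has probability at most $e^{-\tau^2/2}$. Take $\tau^2=2\ln(6/\eta)$. The real and imaginary parts of the vectors in $\mathcal V_\ell$ span a real space of dimension $N\le2(k+\ell)$, and $\sqrt N+\tau\le\sqrt r/6$. So with probability at least $1-\eta/2$,

$$\|\Omega\|\le2+\sqrt n,\qquad\tfrac56\|u\|\le\|\Omega u\|\le\tfrac76\|u\|\quad(u\in\mathcal V_\ell).$$

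Next, $\mathbb E\|\Omega g_j\|\le\|g_j\|$. By (4.1) and Markov's inequality, with probability at least $1-\eta/2$,

$$\beta\sum_{j\ge\ell}\|\Omega g_j\|\le\tfrac1{12}.$$

Suppose that both events occur, and split $v$ by Lemma 4.2. Then

$$\|v-v'\|\le\tfrac1{24}\|v\|+\mu\operatorname{def}(v),\qquad\|\Omega(v-v')\|\le\tfrac1{12}\|v\|+\|\Omega\|\,\mu\operatorname{def}(v).$$

Since $\frac76\cdot\frac{25}{24}+\frac1{12}<1.3$ and $\frac56\cdot\frac{23}{24}-\frac1{12}>0.7$, we obtain (4.4).

Applying (4.4) to $[u_1;0]$, which has zero defect, gives $c_1\ne0$. Applying it to $v=W_my$, for which $\|\Omega v\|=\|y\|$, gives the bounds on the singular values. ∎

### 4.4. A lower bound

We say that a Toeplitz decomposition is *generated with $r$ auxiliary vectors* if each $w_j$ is a linear combination of $[u_j;w_{j-1}]$ and $r$ stored long vectors. The stored vectors are initially zero, and they may be updated only by linear combinations with one another and with $w_j$. The coefficients may be chosen in any way.

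Let $\mathcal Z$ be the span of the stored vectors after step $q$. For $j>q$, the vector $[u_j;w_{j-1}]$ lies in $\mathcal Z+\operatorname{span}\{w_{q+1},\dots,w_j\}$. Hence

$$\operatorname{rank}T_m(1:q,\,q+1:m)\le r.\tag{4.5}$$

**Theorem 4.5 (The dependence on $k$ is necessary).** *Let $\kappa\ge1$ and let $k\ge4$ be even. There is a linear $k\times k$ problem that satisfies Hypothesis 4.1 with $\rho=\mu=2$, $\beta=\mathcal O(\kappa^6)$ and $k$ eigenvalues, and that has the following property. Every Toeplitz decomposition with $\operatorname{cond}(W_k)\le\kappa$ needs at least $k/2-1$ auxiliary vectors.*

*Proof.* Write $k=2q$, $L=2\kappa^2$ and $\alpha=4(1+L+L^2)$. Let $\Pi$ be the cyclic shift $e_j\mapsto e_{j+1}$, and put

$$N=\begin{bmatrix}0&I_q\\0&0\end{bmatrix},\qquad M=\alpha(\Pi+LN),\qquad A(s)=I-sM,\qquad z=e_1.$$

Since $(\Pi^*N)^3=0$, we have $\|M^{-1}\|\le(1+L+L^2)/\alpha=\frac14$. So all $k$ eigenvalues of $A$ lie in $|\zeta|\le\frac14$, and $\|A(\zeta)^{-1}\|\le1$ on $|\zeta|=2$. Also $\beta=1+\|M\|=\mathcal O(\kappa^6)$.

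The matrix $M$ is unreduced Hessenberg, so $G=G_k$ is upper triangular and nonsingular. Let $v$ lie in the range of $W_k$. For $i\ge1$, the block $v^{(i+1)}$ has last entry zero, and $v^{(i)}-Mv^{(i+1)}$ is a multiple of $e_1$. Moreover,

$$M(2:k,\,1:k-1)=\alpha(I+LN'),\qquad (N')^2=0,\quad\|N'\|\le1.$$

Hence $\|v^{(i+1)}\|\le\frac{1+L}{\alpha}\|v^{(i)}\|\le\frac14\|v^{(i)}\|$. This gives $\|v\|^2\le\frac{16}{15}\|v^{(1)}\|^2$, and so $\operatorname{cond}(G)^2\le\frac{16}{15}\kappa^2<L$.

Partition $G$ into $q\times q$ blocks. The upper right block of $G^{-1}NG$ is $G_{11}^{-1}G_{22}$, whose smallest singular value is at least $1/\operatorname{cond}(G)$. Since $\|G^{-1}\Pi G\|\le\operatorname{cond}(G)<L/\operatorname{cond}(G)$, the upper right block of $G^{-1}MG$ is nonsingular.

The first block row of (2.1) reads $GT_k=e_1e_1^*+MGJ_k$. Thus $T_k(1:q,\,q+2:k)$ consists of $q-1$ columns of that nonsingular block. The claim follows from (4.5). ∎

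For $\kappa=3$, the constants $\rho$, $\mu$ and $\beta$ in this example are bounded independently of $k$. The order of growth in $k$ in Theorems 4.3 and 4.4 is therefore optimal.

## 5. Rounding errors

We use the standard floating-point model without underflow or overflow, with unit roundoff at most $\epsilon$. We assume that the routine for $F$ returns $Fw+e$ with

$$\|e\|\le\epsilon\beta\|w\|.\tag{5.1}$$

Thus $\epsilon$ also accounts for the accuracy of the solves with $A_0$. An error in the first solve only changes $z$, so we regard $a_1$ as exact. In Rule A, the matrix $Y$ is kept as a product of Householder reflectors. The theorem concerns steps 1–3 of Algorithm 1; step 4 is an ordinary dense least-squares solve.

**Theorem 5.1 (Backward error).** *There is a polynomial $\varphi=\varphi(n,p)$ with the following property. Suppose that one of these conditions holds:*

- *(A) Rule A is used and $\varphi\epsilon\beta^2\le1$.*
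- *(S) Hypothesis 4.1 holds, Rule S is used with $r\le n$, the matrix $\Omega$ satisfies the event of Theorem 4.4, and $\varphi\epsilon\mu\beta^2\le1$.*

*Let $U_p$ and $T_p$ be the computed matrices, with the first column of $U_p$ taken to be $a_1/\|a_1\|$. Then there are a matrix function*

$$\widetilde A(s)=A(s)+A_0\sum_{j=1}^{p-1}\Delta_js^j,\qquad\|[\Delta_1,\dots,\Delta_{p-1}]\|\le\varphi\epsilon\beta^2,$$

*and a matrix $\widetilde W_p$ with singular values in $[\frac12,\frac32]$ such that $(\widetilde W_p,U_p,T_p)$ is an exact Toeplitz decomposition for $\widetilde A$ and $z$. In particular, Lemma 2.1 applies to the computed data and the problem $\widetilde A(s)x=z$.*

*In case (A), if also Hypothesis 4.1 holds and $\varphi\epsilon\mu\beta^4\le1$, then the computed $r$ obeys the bound of Theorem 4.3.*

*Proof.* We write $a\lesssim b$ if $a$ is at most $b$ times a fixed polynomial in $n$ and $p$, and $\langle b\rangle$ for any matrix of norm $\lesssim b$. Call a matrix $E$ *small* if $\|Ee_1\|\lesssim\epsilon$ and $\|E\|\lesssim\epsilon\beta$. The polynomial $\varphi$ is chosen last, large enough that the error terms below are smaller than the fixed constants with which they are compared.

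We may suppose that all blocks are computed, since omitting those beyond the $d$th does not change the output. We use induction on $m\le p$. Assume that the computed vectors satisfy $\|w_j\|\le2$ for $j<m$, and drop the index $m$. Then $\|U\|,\|C\|\lesssim\beta$. Also $\frac12\le\|c_1\|\le2$, which in case (S) follows from (4.4).

*Step 1: the small matrices.* Let $H_j$ be the exact unitary matrix determined by the computed $t_j$. We have $h_j+\chi_j\ge h_j\ge\|t_j\|$ up to relative errors $\lesssim\epsilon$, and no subtraction occurs in $h_j$ or $h_j+\chi_j$. The computed quantities therefore satisfy

$$[\gamma_j,\Theta_j]=[0,\Theta_{j-1}]H_j+\langle\epsilon\|\Theta_{j-1}\|\rangle.$$

These errors accumulate additively. So the computed $\gamma_i$ and $\Theta_j$ differ by $\langle\epsilon\rangle$ from the corresponding parts of the exact product $P_j$. Repeating the derivation of (3.5), we make an error $\lesssim\epsilon(\chi_j+\|c_j\|)$ in column $j$. Hence

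$$\begin{bmatrix}J^*J\\C\end{bmatrix}=\widehat PT+E_1,\qquad\widehat P^*\widehat P=I,\qquad E_1\text{ small}.\tag{5.2}$$

Suppose that the left-hand side maps $y$ to a unit vector. Then $\|Jy\|\le1$ and $\|c_1\||y_1|\le1+\|C\|$, so $\|y\|\lesssim\beta$. Because $E_1=\langle\epsilon\beta\rangle$, it follows that $\|T^{-1}\|\lesssim\beta$. By (5.2), $K=JT^{-1}$ has norm at most $1+\|E_1T^{-1}\|\le2$. Every small $E$ now satisfies

$$ET^{-1}=Ee_1e_1^*T^{-1}+EJ^*K=\langle\epsilon\beta\rangle.\tag{5.3}$$

Put $\Gamma=CT^{-1}$. Applying (5.3) to $E_1$ gives $\Gamma^*\Gamma+K^*K=I+\langle\epsilon\beta\rangle$. Therefore $\|K^i\|\le1+\langle\epsilon\beta\rangle$ for $i\le m$. The telescoping sum in Theorem 3.1 shows that the singular values of $\operatorname{ob}(\Gamma,K)$ are $1+\langle\epsilon\beta\rangle$.

*Step 2: the long vectors.* The computed $Z_{j-1}$ equals $\sum_{i<j}w_i\gamma_i^*+\langle\epsilon\rangle$ for $j\le m$. Consequently,

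$$WT=[U;WJ]+E_2,\qquad E_2\text{ small}.$$

Define $G=UT^{-1}$ and $\widetilde W=\operatorname{ob}(G,K)$, so that $\widetilde WT=[U;\widetilde WJ]$ exactly. The difference $X=W-\widetilde W$ satisfies $X=[0;XK]+E_2T^{-1}$. Iterate this relation $m$ times and use $K^m=0$ and (5.3). The result is

$$W-\widetilde W=\langle\epsilon\beta\rangle.\tag{5.4}$$

*Step 3: the defect.* By (5.1) and (5.4),

$$U=u_1e_1^*+F\widetilde WJ+E_3,\qquad E_3e_1=0,\qquad E_3=\langle\epsilon\beta^2\rangle.\tag{5.5}$$

We have $\mathcal B\widetilde W=\operatorname{ob}(G',K)$, where

$$G'=\sum_{j\ge0}B_jGK^j=G-F\widetilde WK=u_1e_1^*T^{-1}+E_3J^*K.$$

The first term on the right has its range in $\operatorname{span}\{u_1\}$. Hence

$$\operatorname{def}(\widetilde Wy)\lesssim\epsilon\beta^2\|y\|.\tag{5.6}$$

*Step 4: conditioning.* In case (A), the backward stability of Householder transformations [15, Chapter 19] gives $U=YC+E+E_4$. Here $Y$ has exactly orthonormal columns and $E_4$ is small. The columns of $E$ have norm at most $\delta$, and they vanish at the accepted vectors, including the first. By (5.3),

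$$G-Y\Gamma=EJ^*K+\langle\epsilon\beta\rangle.$$

As in Theorem 3.2, the singular values of $\widetilde W$ are within $\frac14+\langle\epsilon\beta\rangle$ of $1$.

In case (S), $C-\Omega U$ is small, so $\Omega G=\Gamma+\langle\epsilon\beta\rangle$. Thus $\|\Omega\widetilde Wy\|=(1+\langle\epsilon\beta\rangle)\|y\|$. By (4.4) and (5.6), the singular values of $\widetilde W$ are within $\langle\epsilon\mu\beta^2\rangle$ of $[1/1.3,\,1/0.7]$.

In both cases they lie in $[\frac12,\frac32]$. By (5.4), $\|w_m\|\le2$, which completes the induction.

*Step 5: the perturbed problem.* Take $m=p$. The first $p-1$ columns $\widetilde W_{p-1}$ of $\widetilde W$ have at most $p-1$ nonzero blocks. Define

$$[\Delta_1,\dots,\Delta_{p-1}]=-E_3(:,2:p)\,\widetilde W_{p-1}^{\dagger}.$$

This matrix has norm at most $2\|E_3\|\lesssim\epsilon\beta^2$. By (5.5), the operator $\widetilde F$ of $\widetilde A$ satisfies $\widetilde F\widetilde w_j=u_{j+1}$ for $j<p$. So (2.1) holds exactly for $\widetilde A$.

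*Step 6: the length in case (A).* Repeat the proof of Theorem 4.3 with $\widetilde W$ in place of $W$, and with $U-E_4$ in place of $U$ in the volume argument. The bounds $\|U-E_4\|\le2\beta$ and $\|T\|\le3\beta$ hold. By (5.6) and Lemma 4.2, the bound (4.2) increases by $\langle\epsilon\mu\beta^3\rangle$. This is at most $\delta^2/(4\beta)$ when $\varphi\epsilon\mu\beta^4\le1$. Hence (4.3) remains valid. ∎

In case (S), the rounding errors may depend on $\Omega$ in any way, because (4.4) holds for all long vectors at once.

**Remark 5.2 (Numerical degree).** If $\sum_{j>d}\|B_j\|\le\epsilon\beta$, then omitting the coefficients beyond $A_d$ is covered by (5.1) with $2\epsilon$ in place of $\epsilon$. Under Hypothesis 4.1, such a $d$ can be chosen independently of $p$, and the cost is again $\mathcal O(npdr+p^2r)$.

## 6. Conclusions

The Toeplitz structure of infGMRES yields a short recurrence for a well-conditioned basis of its Krylov space. For functions satisfying Hypothesis 4.1, the length of the recurrence is governed by the number of eigenvalues in a disk slightly larger than the unit disk, and this dependence is of optimal order. Under the precision conditions of Theorem 5.1, the recurrence is backward stable without refreshing and without a split form.

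The results have three limitations. If the scaling places a singularity of $A$ in the closed unit disk, Rule A still gives a well-conditioned basis, but we prove only $r\le\min(n,p)$. We do not know whether the term $\log p$ in Theorem 4.3 is necessary for Rule A. Finally, the constants are not optimized and we report no experiments, so the value of $p$ at which Algorithm 1 overtakes the methods of [13] in practice is not determined here.
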